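# Sharp convergence rates and an information barrier for stochastic mesh estimators

Claude

*Autonomous unpublished manuscript*

Avramidis and Matzinger (2004) found that the Broadie–Glasserman stochastic mesh estimator has a large, slowly decaying bias, and they suspected the dimension. We determine the order of its worst-case bias and mean absolute error over bounded payoffs, for every Markov model with transition densities and a fixed number of exercise opportunities. No moment condition is needed. For $d$ Black–Scholes assets, $T$ equal periods and $b$ paths, both are of order $\min_{1\le\alpha\le2}[(1+\alpha(T-1))^{d/2}/b]^{1-1/\alpha}$, up to a factor $e^{O(\sqrt d)}$. We also identify the value that the estimator approaches in high dimension when $b$ is too small. Finally, for $d$ independent and identically distributed assets, we show that every mesh with non-negative weights that do not depend on the payoff needs $e^{dI-o(d)}$ paths to be uniformly consistent. Here $I$ is the largest mutual information between consecutive states of one asset. The original weights attain this threshold.

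## 1 Introduction

The stochastic mesh of Broadie and Glasserman (2004) was designed for Bermudan options on many assets. It simulates $b$ independent paths and estimates each continuation value by a weighted sum over all the points of the next stage. It needs no basis functions, and its expectation is an upper bound on the price.

Avramidis and Matzinger (2004) bounded the probability of error of this estimator under fourth-moment conditions on ratios of transition densities. In their experiments with seven assets, however, an eightfold increase in $b$ moved the relative bias of one option only from 0.628 to 0.610. They suggested that their moment constant grows quickly with the dimension, and they expressed hope for improved algorithms of mesh type. This leaves three questions. What is the true size of the error? What does the mesh compute before it converges? Can other weights do better?

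Later analyses include Agarwal and Juneja (2013), on the mean square error for a given budget, and Kusuoka and Morimoto (2014), on Hörmander-type diffusions. The closest to ours is Belomestny, Kaledin and Schoenmakers (2020). For a mesh truncated to a ball, they bound the error by a multiple of $b^{-1/2}$ that involves a second moment of the likelihood ratio. We borrow their way of propagating errors between stages. Other weights were proposed by Broadie, Glasserman and Ha (2000) and by Belomestny, Schoenmakers and Zorina (2024). We know of no earlier lower bound that matches an upper bound model by model, or that applies to arbitrary non-negative weights.

We answer the three questions for bounded payoffs and a fixed number of stages.

Theorem 1 gives the order of the worst-case error for every Markov model with transition densities. It also shows that non-negative weights sharing the two defining properties of the original ones can gain at most the square root of a logarithm. Theorem 2 evaluates this order for $d$ independent, identically distributed assets, under a moment condition on one asset. In the Black–Scholes model with $T$ equal periods, the resulting rate is flat until $b=T^{d/2}$ and then steepens gradually to $b^{-1/2}$.

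Theorem 3 treats each bounded payoff separately. When the log-likelihood ratios are widely spread, as they typically are in high dimension, the estimator is close to the solution of an explicit recursion along a single path. For many Black–Scholes assets and $b\approx\kappa^{d/2}$, with $1<\kappa<T$ not an integer, it prices the option for a holder who learns the whole future at stage $\lfloor\kappa\rfloor$.

Theorem 4 shows that, for independent and identically distributed assets, no non-negative weights chosen independently of the payoff can lower the exponential threshold. This covers normalized, kernel, nearest-neighbor and maximum-entropy weights. The restriction on signs is essential: in the Black–Scholes model, signed weights reach any fixed accuracy with polynomially many paths.

Several ideas have counterparts elsewhere. Chatterjee and Diaconis (2018) showed that importance sampling needs a sample of size roughly the exponential of a relative entropy. The exponent in Theorem 2 has the same form as the soft-covering exponent found by Yagli and Cuff (2019) for finite alphabets. Our error functional is a norm of $L^1+L^2$ type, familiar for sums of independent variables (Johnson and Schechtman, 1989). Veach and Guibas (1995) proved that mixture weights nearly minimize the variance of a single integral. The counting step in Theorem 4 is the joint typicality argument of information theory (Cover and Thomas, 2006).

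Section 2 fixes notation, and Section 3 states and proves the results. Section 4 compares the Black–Scholes formula with the published experiments, and Section 5 concludes.

## 2 Background

### 2.1 Bermudan option pricing

Let $S_0=x_0,S_1,\dots,S_T$ be a Markov chain in $\mathbb R^d$ under the risk-neutral measure. Let $f_t(x,\cdot)$ be the density of $S_{t+1}$ given $S_t=x$, and let $p_{t+1}$ be the density of $S_{t+1}$. A *payoff* is a measurable function $h(t,x)$ with values in $[0,1]$, discounted to time zero. The option value satisfies $q(T,x)=h(T,x)$ and

$$q(t,x)=\max\{h(t,x),\ \mathrm E[q(t+1,S_{t+1})\mid S_t=x]\}.$$

The price is $q=q(0,x_0)$. The likelihood ratio of stage $t$ is

$$L_t(x,y)=f_t(x,y)/p_{t+1}(y),\qquad L_t=L_t(S_t,S_{t+1}).$$

In a *product model*, the coordinates $S_t(1),\dots,S_t(d)$ are independent copies of a fixed real-valued chain $X_t$. We write $\ell_t(x,y)$ for the likelihood ratio of $X$, and set

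$$I_t=\mathrm E\log \ell_t(X_t,X_{t+1}),\qquad I=\max_{0\le t<T}I_t .$$

Thus $I_t\in[0,\infty]$ is the mutual information between $X_t$ and $X_{t+1}$.

By the *Black–Scholes model* we mean geometric Brownian motion with a non-singular covariance matrix, observed at equally spaced dates. An invertible change of variables at each date turns it into the product model in which $X$ is a standard Gaussian random walk started at zero. Likelihood ratios are unchanged by this, and we use the new coordinates. Here $I_t=\frac12\log(t+1)$.

### 2.2 The stochastic mesh method

Generate $b$ independent paths $S^1,\dots,S^b$. A *mesh* is specified by random weights $W_t(i,j)$. These may depend on the model and on the whole simulation, but not on the payoff. Set $\hat q(T,i)=h(T,S_T^i)$ and

$$\hat q(t,i)=\max\Big\{h(t,S_t^i),\ \sum_{j}W_t(i,j)\,\hat q(t+1,j)\Big\},\qquad \hat q=\frac1b\sum_i\hat q(0,i).$$

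We measure a mesh by

$$\mathrm{Bias}=\sup_h\,(\mathrm E\hat q-q),\qquad \mathrm{Err}=\sup_h\,\mathrm E|\hat q-q|.$$

The *stratified mesh* of Broadie and Glasserman has

$$W_t(i,j)=\frac{f_t(S_t^i,S_{t+1}^j)}{\sum_k f_t(S_t^k,S_{t+1}^j)}.$$

We call a mesh *proper* if its weights are non-negative and

$$\sum_iW_t(i,j)=1,\qquad \mathrm E\sum_jW_t(i,j)\,\psi(S_t^i,S_{t+1}^j)=\mathrm E\,\psi(S_t,S_{t+1})\tag{1}$$

for all indices and all measurable $\psi\ge0$. The first identity says that European options are priced by the ordinary sample mean. The second says that each step is unbiased. The stratified mesh is proper, by the computation that gives (2) below.

## 3 Convergence results

When a stage $t$ is fixed, we drop it from $W$, $L$, $f$ and $p$. We write $x_i=S_t^i$, $y_j=S_{t+1}^j$ and

$$f_i=f(x_i,\cdot),\qquad g=\frac1b\sum_if_i,\qquad w=\frac{f_1}{bg},\qquad \mathcal P\varphi(x)=\int f(x,y)\varphi(y)\,dy.$$

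Let $\mathcal F_t$ be generated by all the paths up to stage $t$. We begin with three facts about the stratified mesh, for which $W(1,j)=w(y_j)$.

First, let $V_j\in[0,1]$ be a fixed function of $(S^j_{t+1},\dots,S^j_T)$, and let $B\subset\mathbb R^d$ be determined by $\mathcal F_t$. The terms of $\Sigma_B=\sum_jw(y_j)V_j1_B(y_j)$ are independent given $\mathcal F_t$, and $w\sum_jf_j=f_1$. Hence

$$\mathrm E[\Sigma_B\mid\mathcal F_t]=\mathrm E[V_11_B(y_1)\mid\mathcal F_t],\qquad \mathrm{Var}(\Sigma_B\mid\mathcal F_t)\le\int_Bwf_1 .\tag{2}$$

This use of conditional independence comes from Avramidis and Matzinger (2004).

Second, symmetry among the paths gives, for $\eta>0$,

$$P\{g(y_1)<\eta p(y_1)\}=\mathrm E\int_{\{g<\eta p\}}g\ \le\ \eta\int p(y)\,P\{g(y)<\eta p(y)\}\,dy\ \le\ \eta.\tag{3}$$

Third, let $Y_T=h(T,S_T)$ and $Y_t=\max\{h(t,S_t),C_t\}$, where $C_t$ is a bounded function of the path and $C_0$ is constant. Superscripts indicate the path on which these are evaluated. Then

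$$|\hat q(t,i)-Y_t^i|\le\sum_jW_t(i,j)\,|\hat q(t+1,j)-Y^j_{t+1}|+\Big|\sum_jW_t(i,j)Y^j_{t+1}-C_t^i\Big|.$$

Averaging over $i$, using the unit column sums, and iterating gives

$$\mathrm E|\hat q-Y_0|\le\sum_{t=0}^{T-1}\mathrm E\Big|\sum_jW_t(1,j)Y_{t+1}^j-C_t^1\Big|.\tag{4}$$

### 3.1 The order of the error

Define

$$\delta_t(x)=\inf_{\lambda\ge0}\Big\{P(L_t>\lambda\mid S_t=x)+\Big(\frac1b\,\mathrm E\big[L_t1_{\{L_t\le\lambda\}}\mid S_t=x\big]\Big)^{1/2}\Big\}.$$

Let $\Delta_t=\mathrm E\,\delta_t(S_t)$ and $\Delta=\max_{t<T}\Delta_t$. Taking $\lambda=0$ shows that these numbers are at most one.

**THEOREM 1** *Let $S$ be any Markov chain with transition densities, and let $b\ge1$.*

*(a) The stratified mesh satisfies*

$$\frac{\Delta}{64}\le\mathrm{Bias}\le\mathrm{Err}\le6\sum_{t=0}^{T-1}\Delta_t\le 6T\Delta .$$

*(b) Every proper mesh satisfies*

$$\mathrm{Bias}\ge\frac{\Delta}{36\sqrt{\log(64/\Delta)}}.$$

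**PROOF** We start with the upper bound. Apply (4) with $Y_t=q(t,S_t)$, and fix $t$. Put $V_j=q(t+1,y_j)$ and

$$B=\{L(x_1,\cdot)>\lambda\}\cup\{g<p/2\}.$$

Outside $B$ we have $w\le2L(x_1,\cdot)/b$. Given $\mathcal F_t$, bound the mean absolute deviation of $\Sigma_B$ by twice its mean, and that of $\Sigma_{B^c}$ by its standard deviation. Use (2), take the infimum over $\lambda$, and then take expectations. The $t$th term of (4) is thus at most

$$2\Delta_t+2P\{g(y_1)<p(y_1)/2\}.\tag{5}$$

For fixed $y$, the ratio $g(y)/p(y)$ is the average of the independent variables $\xi_k=L(x_k,y)$, each of mean one. Let $Z$ be the average of the $\xi_k1_{\{\xi_k\le b\}}$. Then

$$P\{g(y)<p(y)/2\}\le4\,\mathrm E(1-Z)^2\le4\,\mathrm E[\xi_1;\xi_1>b]+\frac4b\,\mathrm E[\xi_1^2;\xi_1\le b].$$

By (3), the probability in (5) is therefore at most $2\,\mathrm E\min(1,L_t/b)$. Conditioning on $S_t$, splitting at $L_t=\lambda$, and using $\min(1,z)\le\sqrt z$ gives $\mathrm E\min(1,L_t/b)\le\Delta_t$. So (5) is at most $6\Delta_t$, as required.

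The lower bounds rest on two claims. Call a measurable $\psi(x,y)\in[0,1]$ a *test function* if $\int\psi(x,y)^2p(y)\,dy\le1/b$ for almost every $x$, with respect to the law of $S_t$.

**CLAIM 1** *Every test function satisfies $\mathrm E\psi(S_t,S_{t+1})\le\Delta_t$, and some test function satisfies $\mathrm E\psi(S_t,S_{t+1})\ge\Delta_t/2$.*

**PROOF OF CLAIM 1** Fix $x$ and let $v_\lambda=\int_{\{L\le\lambda\}}L^2p$. By the Cauchy–Schwarz inequality,

$$\int f\psi\le\int_{\{L>\lambda\}}f+\sqrt{v_\lambda/b}.$$

The infimum of the right side is $\delta_t(x)$, which proves the first statement.

If $\int_{\{L>0\}}p\le1/b$, take $\psi=1_{\{L>0\}}$, so that $\int f\psi=1$. Otherwise take $\psi=\min(1,L/\lambda)$, with the largest $\lambda>0$ for which $\int\psi^2p=1/b$. The number $a=\int f\psi$ satisfies $a\ge\int_{\{L>\lambda\}}f$ and $a\ge v_\lambda/\lambda$. Also $a\ge\lambda/b$, because $L\ge\lambda\psi$. Multiplying the last two inequalities gives $a\ge\sqrt{v_\lambda/b}$. Hence $2a\ge\delta_t(x)$. □

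For a mesh with non-negative weights, let $\mu$ be the row vector $b^{-1}(1,\dots,1)W_0\cdots W_{t-1}$. For $\varphi:\mathbb R^d\to[0,1]$ define

$$D(\varphi)=\mathrm E\sum_i\mu_i\Big|\sum_jW(i,j)\varphi(y_j)-\mathcal P\varphi(x_i)\Big|,\qquad N=\mathrm E\sum_i\mu_i\Big(\sum_jW(i,j)^2\Big)^{1/2}.$$

Let $h_\varphi$ pay $\mathcal P\varphi$ at stage $t$, $\varphi$ at stage $t+1$, and nothing at other stages.

**CLAIM 2** *For non-negative weights, $D(\varphi)\le4\,\mathrm{Err}$. Moreover $N\le4\sup_\varphi D(\varphi)$, where $\varphi$ may be restricted to functions of the first coordinate. For a proper mesh, $D(\varphi)$ is twice the bias for $h_\varphi$, so $N\le8\,\mathrm{Bias}$.*

**PROOF OF CLAIM 2** Consider $h_\varphi$ and the two payoffs obtained by keeping only one of its two stages. All three have price $\mathrm E\varphi(S_{t+1})$. With $a_i=\mathcal P\varphi(x_i)$ and $c_i=\sum_jW(i,j)\varphi(y_j)$, their estimates are

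$$\sum_i\mu_i\max(a_i,c_i),\qquad\sum_i\mu_ia_i,\qquad\sum_i\mu_ic_i.$$

The identity $|a-c|=2\max(a,c)-a-c$ gives $D(\varphi)\le4\,\mathrm{Err}$. For a proper mesh, $\mu_i=1/b$ and the last two estimates are unbiased, which gives the statement about $h_\varphi$.

Now divide the line into intervals of length $1/n$, and give them independent random signs, independent of the mesh. Let $\epsilon(y)$ be the sign of the interval containing $y(1)$, and let $\varphi_\pm=(1\pm\epsilon)/2$. For each choice of signs,

$$D(\varphi_+)+D(\varphi_-)\ge\mathrm E\sum_i\mu_i\Big|\sum_jW(i,j)\epsilon(y_j)-\mathcal P\epsilon(x_i)\Big|.$$

Average over the signs and let $n\to\infty$. The mean square of $\mathcal P\epsilon(x_i)$ is a sum of squared interval probabilities, and tends to zero. Almost surely the $y_j(1)$ eventually lie in distinct intervals. Khintchine's inequality $\mathrm E|\sum_j z_j\epsilon_j|\ge(\sum_jz_j^2/3)^{1/2}$ and Fatou's lemma then give $2\sup_\varphi D(\varphi)\ge N/\sqrt3$. □

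Choose $t$ with $\Delta_t=\Delta$, and a test function with $a:=\mathrm E\psi(S_t,S_{t+1})\ge\Delta/2$. Put $\psi_{ij}=\psi(x_i,y_j)$ and $\Psi_i^2=\sum_j\psi_{ij}^2$. For a proper mesh and $A>0$, (1) and the Cauchy–Schwarz inequality give

$$a\le AN+\frac1b\sum_i\mathrm E\Big[1_{\{\Psi_i>A\}}\sum_jW(i,j)\psi_{ij}\Big].\tag{6}$$

Given $x_i$, the variables $\psi_{ij}^2$ with $j\ne i$ are independent and lie in $[0,1]$. Their means sum to at most one.

For (a), take $A=2$. By symmetry it suffices to consider $i=1$. If $\Psi_1>2$, then $\sum_{k\notin\{1,j\}}\psi_{1k}^2>2$ for every $j$. Given $\mathcal F_t$, this last event is independent of $y_j$, and its probability is at most

$$\pi=P\Big\{\sum_{k\ne1}\psi_{1k}^2>2\ \Big|\ \mathcal F_t\Big\}.$$

The last term of (6) is therefore at most $\mathrm E[\pi\int f_1\psi(x_1,\cdot)]$. Markov's inequality gives $\mathrm E[\pi\mid x_1]\le1/2$, so this is at most $a/2$. Hence $N\ge a/4\ge\Delta/8$, and Claim 2 completes (a).

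For (b), the inequality $e^z\le1+(e-1)z$ on $[0,1]$ gives $\mathrm E\exp(\Psi_i^2)\le e^e<16$. Bound $\sum_jW(i,j)\psi_{ij}$ by $1+|\sum_jW(i,j)-1|$. Then (6) and Claim 2 yield

$$\Delta/2\le AN+D(1)+16e^{-A^2}\le(8A+2)\,\mathrm{Bias}+16e^{-A^2}.$$

Take $A^2=\log(64/\Delta)$. Since $A\ge2$, we obtain $\Delta/4\le9A\,\mathrm{Bias}$. □

By dominated convergence, $\Delta\to0$ as $b\to\infty$ in every model. Moreover, $\sqrt b\,\delta_t(x)$ increases to $\mathrm E[L_t\mid S_t=x]^{1/2}$. Hence the stratified mesh has $\mathrm{Err}=O(b^{-1/2})$ *if and only if*

$$\mathrm E\big[\mathrm E[L_t\mid S_t]^{1/2}\big]<\infty\quad\text{for all }t<T.$$

This holds in the Black–Scholes model, as the proof of Corollary 1 shows. Assumption (7) of Avramidis and Matzinger (2004) fails there when $T\ge2$, since it requires integrating $\exp(2|S^2_{t+1}-S^3_t|^2)$ over $S_t^3$.

### 3.2 The rate for many assets

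In a product model, let $\|\ell_t(x,\cdot)\|_\alpha$ be the $L^\alpha$ norm under the law of $X_{t+1}$. Define

$$M_t(\alpha)=\mathrm E\|\ell_t(X_t,\cdot)\|_\alpha,\qquad m(b,d)=\max_{t<T}\ \min_{1\le\alpha\le2}\ \frac{M_t(\alpha)^d}{b^{1-1/\alpha}}.$$

**THEOREM 2** *In a product model, suppose that $M_t(\alpha_0)<\infty$ for some $\alpha_0>2$ and all $t<T$. There is a constant $C$, depending only on the law of $(X_0,\dots,X_T)$, such that for all $b$ and $d$ the stratified mesh satisfies*

$$e^{-C\sqrt d}\,m(b,d)\le\mathrm{Bias}\le\mathrm{Err}\le12\,T\,m(b,d).$$

*The lower bound, divided by $\sqrt{1+\log b}$, holds for every proper mesh.*

**PROOF** Fix $t$. For $\alpha\in[1,2]$ the conjugate exponent $\alpha'$ is at least two. A test function therefore has $L^{\alpha'}(p)$ norm at most $b^{-1/\alpha'}$. Claim 1 and Hölder's inequality give $\Delta_t\le2M_t(\alpha)^d\,b^{1/\alpha-1}$, and Theorem 1 gives the upper bound.

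For the lower bound we build a test function by a change of measure. Put $s=1-1/\alpha\in[0,\frac12]$, $\Lambda(s)=\log M_t(\alpha)$, and

$$U(x,y)=\alpha\log\frac{\ell_t(x,y)}{\|\ell_t(x,\cdot)\|_\alpha}.$$

Let $Q$ be the probability law with density $\|\ell_t(x,\cdot)\|_\alpha\,e^{U(x,y)}/M_t(\alpha)$ with respect to the product of the laws of $X_t$ and $X_{t+1}$. The joint law of $(X_t,X_{t+1})$ then has density $e^{\Lambda(s)-sU}$ with respect to $Q$.

The norm $\|\ell_t(x,\cdot)\|_\alpha$ is log-convex in $s$, and its logarithmic derivative is $\mathrm E_Q[U\mid x]$. Convexity allows differentiation under the expectation. Thus $\Lambda$ is convex and $\Lambda'(s)=\mathrm E_QU$, with a right derivative at $s=0$.

Let $\gamma=1/\alpha-1/\alpha_0\ge1/2-1/\alpha_0$. Jensen's inequality gives

$$\mathrm E_Q[e^{\gamma U}\mid x]\le\mathrm E_Q[e^{\gamma\alpha_0U}\mid x]^{1/\alpha_0}=\frac{\|\ell_t(x,\cdot)\|_{\alpha_0}}{\|\ell_t(x,\cdot)\|_\alpha}.$$

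As $M_t(\alpha)\ge1$, it follows that $\mathrm E_Qe^{\gamma U}\le M_t(\alpha_0)$. Also $\mathrm E_Qe^{-U}\le1$. Hence $\mathrm{Var}_Q\,U\le\sigma^2$ for some $\sigma>0$ that does not depend on $s$ or $t$.

Let $R=d^{-1}\log b$. Choose $s$ to minimize $\Lambda(s)-sR$ on $[0,\frac12]$, and put $u=\Lambda'(s)$. Then $u\ge R$ if $s=0$, $u\le R$ if $s=\frac12$, and $u=R$ otherwise. In every case,

$$su+\tfrac12(R-u)^+=sR.\tag{7}$$

Let $U_d(x,y)=\sum_kU(x(k),y(k))$, $z=2\sigma\sqrt d$, and $A=\{|U_d-du|\le z\}$. Chebyshev's inequality gives $Q^{\otimes d}(A)\ge3/4$. Since $\int e^{U_d}p\,dy=1$, we have $\int1_A\,p\,dy\le e^{z-du}$. Therefore

$$\psi=\exp\{-z/2-d(R-u)^+/2\}\,1_A$$

is a test function. By Claim 1 and (7),

$$\Delta_t\ge\mathrm E_{Q^{\otimes d}}\big[\psi\,e^{d\Lambda(s)-sU_d}\big]\ge\tfrac34\,e^{-z}\,e^{d(\Lambda(s)-sR)}.$$

So $\Delta\ge\frac34e^{-z}m(b,d)$. The constant test function gives $\Delta\ge b^{-1/2}$, which controls the logarithm in Theorem 1(b). Both lower bounds now follow from Theorem 1. □

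**COROLLARY 1** *In the Black–Scholes model, Theorem 2 holds with*

$$m(b,d)=\min_{1\le\alpha\le2}\left[\frac{(1+\alpha(T-1))^{d/2}}{b}\right]^{1-1/\alpha}.\tag{8}$$

*For the stratified mesh, the lower bound already holds for one of two smooth payoffs: $h_\varphi$ with $t=T-1$ and either $\varphi=1$ or $\varphi(y)=\frac12(1+\cos y(1))$.*

**PROOF** Gaussian integration gives

$$\|\ell_t(x,\cdot)\|_\alpha^\alpha=\frac{(t+1)^{\alpha/2}}{(1+\alpha t)^{1/2}}\exp\frac{\alpha(\alpha-1)x^2}{2(1+\alpha t)}.$$

Taking the $\alpha$th root and averaging over $x\sim N(0,t)$ gives $M_t(\alpha)=(1+\alpha t)^{(1-1/\alpha)/2}$. This is finite for all $\alpha$ and non-decreasing in $t$, which proves (8).

For the second statement, let $\varphi$ be the cosine function above. Given $\mathcal F_t$, let $(y_j')$ be an independent copy of $(y_j)$. Write $w,w',\varphi,\varphi'$ for the corresponding vectors of values, with products taken entrywise. Symmetrization and Khintchine's inequality give

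$$D(\varphi)+D(1)\ge\tfrac14\,\mathrm E\big[\|w\varphi-w'\varphi'\|_2+\|w-w'\|_2\big]\ge\tfrac14\,\mathrm E\|w(\varphi-\varphi')\|_2 .$$

The conditional variance of $\varphi(y_j')$ is at least an absolute constant $c>0$. So is its conditional mean distance from any point of $[0,1]$. By Jensen's inequality over $y'$, the right side is at least $cN/4$. The proof of Theorem 1(a) gives $N\ge\Delta_t/8$, and Claim 2 converts $D$ into a bias. □

The elasticity $-\partial\log m/\partial\log b$ of (8) equals $1-1/\alpha$ at the minimizing $\alpha$. It is zero for $b\le T^{d/2}$. For $T\ge2$ it then rises continuously, and reaches $1/2$ only at

$$b=\big[(2T-1)\,e^{(2T-2)/(2T-1)}\big]^{d/2}.$$

### 3.3 The value computed by a small mesh

Along a single path, define $Y_T=h(T,S_T)$ and

$$Y_t=\max\Big\{h(t,S_t),\ 1_{\{L_t>b\}}Y_{t+1}+\mathrm E\big[1_{\{L_t\le b\}}Y_{t+1}\mid S_t\big]\Big\}.\tag{9}$$

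In this recursion, transitions with likelihood ratio at most $b$ are averaged, and the others are foreseen. Since $L_0=1$, the value $q_b=Y_0$ is deterministic.

**THEOREM 3** *For every Markov chain with transition densities, every payoff and every $0<\eta<1$, the stratified mesh satisfies*

$$\mathrm E|\hat q-q_b|\le(1+T^2)\Big\{b^{-1/2}+\sum_{t=1}^{T-1}\big(6\sqrt\eta+3P\{\eta^2b<L_t\le b/\eta\}\big)\Big\}.$$

*In a product model where $\ell_t(X_t,X_{t+1})$ is non-constant for $1\le t<T$, it follows that for $d\ge2$,*

$$\mathrm E|\hat q-q_b|\le C\,(b^{-1/2}+d^{-1/2}\log d),$$

*where $C$ does not depend on $b$, $d$ or the payoff.*

**PROOF** From (9), $\mathrm E[Y_t\mid S_t]\le1+\mathrm E[Y_{t+1}\mid S_t]$. Hence $\mathrm E[Y_{t+1}\mid S_t]\le T$, and so $Y_t\le K:=1+T^2$. We apply (4) with $V_j=Y_{t+1}^j/K$. The term $t=0$ is the error of a sample mean, and is at most $Kb^{-1/2}$.

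Fix $t\ge1$, and write $L=L(x_1,y_1)$. Define

$$B=\{L(x_1,\cdot)>\eta^2b\}\cup\{g<\eta p\},\qquad H=\{L>b/\eta\}.$$

Then $H\subset\{L>b\}\subset\{y_1\in B\}$. By (3),

$$\beta:=P\{y_1\in B\}-P(H)\le P\{\eta^2b<L\le b/\eta\}+\eta .$$

Outside $B$ we have $w\le\eta$, so (2) gives

$$\mathrm E\big|\Sigma_{B^c}-\mathrm E[V_11_{\{L\le b\}}\mid\mathcal F_t]\big|\le\sqrt\eta+\beta.\tag{10}$$

The points $x_k$ with $k\ne1$ are independent of path 1, and $\mathrm Ef_k(y)=p(y)$. Consequently,

$$\mathrm E[(1-w(y_1))1_H]\le\mathrm E\Big[1_H\sum_{k\ne1}\frac{f_k(y_1)}{f_1(y_1)}\Big]=\mathrm E\Big[1_H\frac{b-1}{L}\Big]\le\eta.$$

Both $\Sigma_B$ and $V_11_{\{L>b\}}$ are at least $w(y_1)V_11_H$. Each excess only grows when all the $V_j$ are replaced by one. By (2), each excess thus has mean at most $P\{y_1\in B\}-\mathrm E[w(y_1)1_H]\le\beta+\eta$. Therefore

$$\mathrm E\big|\Sigma_B-V_11_{\{L>b\}}\big|\le2\beta+2\eta.\tag{11}$$

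Adding (10) and (11) proves the first inequality.

A sum of $d$ independent copies of a non-constant variable falls in any given unit interval with probability $O(d^{-1/2})$ (Petrov, 1995, Chapter 2). Apply this to $\log L_t$ and take $\eta=1/d$ to obtain the second inequality. □

**COROLLARY 2** *Consider the stratified mesh in the Black–Scholes model, with $T\ge2$ fixed and $d\to\infty$.*

*(a) Suppose that $b^{2/d}\to\kappa$, where $\kappa\in(1,T)$ is not an integer. Let $q^*$ be the option value for a holder who is told the rest of the path on reaching stage $\lfloor\kappa\rfloor$. Then $\mathrm E|\hat q-q^*|\to0$, uniformly over payoffs.*

*(b) If $b=\lceil T^{d/2}\rceil$ and $h\equiv1$, then $\hat q$ converges in mean to*

$$\frac54-\frac1{2\pi}\arcsin\frac{T-1}{2T}\ >\ \frac76 .$$

**PROOF** Each step of (9) is non-expansive in $L^1$ as a function of $Y_{t+1}$, and all the variables are bounded by $K$. So changing the events $\{L_t>b\}$ on sets of vanishing probability changes $q_b$ by $o(1)$, uniformly in $h$. Also $d^{-1}\log L_t\to\frac12\log(t+1)$ in probability.

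In (a), we may therefore replace $1_{\{L_t>b\}}$ by $1_{\{t\ge\lfloor\kappa\rfloor\}}$. The resulting recursion computes $q^*$.

In (b), we may replace the indicators with $t<T-1$ by zero. This gives

$$q_b=1+P\{L>b,\ L'\le b\}+o(1),$$

where $L$ and $L'$ are conditionally independent copies of $L_{T-1}$ given $S_{T-1}$. Put $r=1-1/T$. For one asset, the log-likelihood ratio is

$$\tfrac12\big[\log T+X_T^2/T-(X_T-X_{T-1})^2\big].$$

Its variance is $r$, and its conditional mean given $X_{T-1}$ has variance $r^2/2$. By the central limit theorem, the probability above tends to $P\{Z>0,Z'\le0\}$ for standard normals with correlation $r/2$. This equals $\frac14-\frac1{2\pi}\arcsin(r/2)$. □

The claim in (b) is riskless and is priced exactly when $b=1$. Thus adding paths can increase the bias, and can push the estimate above the value under perfect foresight.

### 3.4 Arbitrary weights

We now drop both conditions in (1).

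**THEOREM 4** *Consider any product model, and let $R\ge0$.*

*(a) If $R>I$ and $b\ge e^{dR}$, the stratified mesh has $\mathrm{Err}\to0$ as $d\to\infty$.*

*(b) If $R<I$, there are $c>0$ and $d_0$ such that every mesh with non-negative weights, $d\ge d_0$ and $b\le e^{dR}$ has $\mathrm{Err}\ge c$. This remains true if the supremum in $\mathrm{Err}$ is restricted to payoffs that each depend on only one of the assets.*

**PROOF** For (a), take $\lambda=e^{d(R+I)/2}$ in the bound $\Delta_t\le P\{L_t>\lambda\}+\sqrt{\lambda/b}$. The law of large numbers and Theorem 1 give the result.

For (b), we show that accuracy forces the weights onto a bounded number of points per row, which contradicts Claim 2. Let $\mathrm{Err}$ denote the restricted supremum. If $\varphi$ depends on one asset, then so does $\mathcal P\varphi$. The proof of Claim 2 therefore gives $D(\varphi)\le4\,\mathrm{Err}$ for such $\varphi$, and $N\le16\,\mathrm{Err}$.

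Choose $t$ with $I_t>R$. Mutual information is the supremum of the mutual information between finite quantizations of the two variables (Pinsker, 1964). We can thus partition the ranges of $X_t$ and $X_{t+1}$ into finitely many cells of positive probability, so that the quantized likelihood ratio $\bar\ell$ has $\mathrm E\log\bar\ell(X_t,X_{t+1})>R$. For small $\gamma>0$, the bounded function $\log((1-\gamma)\bar\ell+\gamma)$ has mean $R+2a$ for some $a>0$. Put

$$u=\log((1-\gamma)\bar\ell+\gamma)-R-a.$$

Then $|u|\le K$ for some constant $K$, and

$$\mathrm Eu(X_t,X_{t+1})=a,\qquad \mathrm Ee^{u(x,X_{t+1})}=e^{-R-a}\quad\text{for every }x.\tag{12}$$

Let $U_{ij}=d^{-1}\sum_ku(x_i(k),y_j(k))$. Given $x_i$, the events $\{U_{ij}>0\}$ with $j\ne i$ are independent. By (12) and Markov's inequality, each has probability at most $e^{-d(R+a)}$. Fix an integer $n>R/a$. Let $G$ be the event that every row of $(U_{ij})$ has at most $n$ positive entries. A union bound over $i$ and over sets of $n$ indices $j\ne i$ gives

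$$P(G^c)\le b\,\big(be^{-d(R+a)}\big)^n\le e^{-d(an-R)}\to0.$$

Define $Z=\sum_{i,j}\mu_iW(i,j)U_{ij}$. Because the weights are non-negative, dropping the terms with $U_{ij}\le0$ can only increase $Z$. The Cauchy–Schwarz inequality in each row then gives

$$\mathrm E[Z1_G]\le K\sqrt n\,N\le16K\sqrt n\ \mathrm{Err}.\tag{13}$$

Next, let $v(x)=\mathrm E[u(X_t,X_{t+1})\mid X_t=x]$, and let $J$ be the number of cells for $X_{t+1}$. Fix an asset $k$. Apply $D(\varphi)\le4\,\mathrm{Err}$ to the indicator that $y(k)$ lies in each cell. This yields

$$\mathrm E\Big|\sum_{i,j}\mu_iW(i,j)\,u(x_i(k),y_j(k))-\sum_i\mu_i\,v(x_i(k))\Big|\le4KJ\,\mathrm{Err}.$$

The two payoffs $v^\pm(x(k))/K$, paid at stage $t$ only, give

$$\mathrm E\Big|\sum_i\mu_i\,v(x_i(k))-a\Big|\le2K\,\mathrm{Err}.$$

Averaging over $k$, we get $\mathrm E|Z-a|\le K(4J+2)\,\mathrm{Err}$. Together with (13),

$$aP(G)\le K\,(16\sqrt n+4J+2)\,\mathrm{Err}.$$

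The constants $a$, $K$, $n$ and $J$ do not depend on $d$, $b$ or the weights, so (b) follows. □

In the Black–Scholes model the threshold $e^{dI}$ is $T^{d/2}$. The next result shows that Theorem 4(b) needs the sign condition. Its weights are those of Hermite quasi-regression, as in Glasserman and Yu (2004).

**PROPOSITION 1** *In the Black–Scholes model, for each $T$ and $\varepsilon>0$ there are $C$ and $k$ such that some mesh with signed weights has $\mathrm{Err}\le\varepsilon$ whenever $b\ge Cd^{2k}$.*

**PROOF** For $t\ge1$, let $H_t(x)$ be the vector of the $n\le(d+1)^k$ orthonormal Hermite polynomials in $x/\sqrt t$ of total degree at most $k$. Let $G$ be the event that all $T$ matrices $b^{-1}\sum_iH_t(S^i_t)H_t(S^i_t)^\top$ have operator norm at most two. Each polynomial has fourth moment at most $9^k$, by hypercontractivity (Janson, 1997, Chapter 5). Chebyshev's inequality in the Frobenius norm gives $P(G^c)\le Tn^29^k/b$.

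Let $\Gamma_t$ be diagonal, with entry $(t/(t+1))^{l/2}$ for a polynomial of degree $l$. Set $W_0(i,j)=1/b$ and, for $t\ge1$,

$$W_t(i,j)=1_G\,H_t(x_i)^\top\Gamma_tH_{t+1}(y_j)/b.$$

These matrices have norm at most two.

For $\varphi=q(t+1,\cdot)$, the vector $\theta=\mathrm E[H_{t+1}(S_{t+1})\varphi(S_{t+1})]$ is estimated by its sample mean with mean square error at most $n/b$. By Mehler's formula, $H_t^\top\Gamma_t\theta$ is within $e^{-k/(2T)}$ of $\mathcal P\varphi$ in $L^2$. Let $e_t$ be the expectation of $1_G$ times the root mean square of $\hat q(t,i)-q(t,S_t^i)$ over $i$. Then $e_T=0$ and

$$e_t\le2e_{t+1}+\sqrt{2n/b}+e^{-k/(2T)}.$$

Outside $G$ we have $0\le\hat q\le1$. Hence

$$\mathrm{Err}\le2^T\big(\sqrt{2n/b}+e^{-k/(2T)}\big)+Tn^29^k/b.$$

Choose $k$ large, and then $C$. □

## 4 Empirical performance

We ran no new simulations. Instead we compare (8) with all the experiments reported by Avramidis and Matzinger (2004). For each one, Table 1 gives the observed decay exponent

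$$\log\big(\text{bias at }b=200\ /\ \text{bias at }b=1600\big)\big/\log8,$$

together with the same quantity computed from (8). No parameter is fitted.

**TABLE 1** Decay exponent of the bias between $b=200$ and $b=1600$.

| Option | $d$ | $T$ | Formula (8) | Observed, out of the money | Observed, in the money |
|---|---|---|---|---|---|
| Maximum call | 5 | 3 | 0.49 | 0.48 | 0.49 |
| Maximum call | 5 | 6 | 0.31 | 0.27 | 0.29 |
| Maximum call | 5 | 9 | 0.16 | 0.16 | 0.20 |
| Geometric average call | 5 | 10 | 0.12 | 0.11 | 0.31 |
| Geometric average call | 7 | 10 | 0.00 | 0.01 | 0.17 |
| Put | 1 | 50 | 0.50 | 0.61 | 0.63 |
| Put | 1 | 100 | 0.50 | 0.58 | 0.65 |

The formula tracks the slowdown closely for all the maximum calls and for the out-of-the-money geometric average calls. In the remaining cases the observed bias decays faster. For seven assets the threshold $T^{d/2}$ is about 3162, which exceeds every mesh size that was tried.

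This agreement is an observation and does not follow from the theorems. Formula (8) describes the worst bounded payoff up to a factor $e^{O(\sqrt d)}$, whereas the experiments use particular payoffs, some unbounded, in low dimension.

## 5 Conclusion

For bounded payoffs and a fixed number of stages, the single quantity $\Delta$ gives the order of the worst-case bias and error of the stratified mesh in every Markov model with transition densities. In product models the mesh becomes accurate at about $e^{dI}$ paths. In high-dimensional Black–Scholes models, a smaller mesh gives the holder foresight, and the Monte Carlo rate sets in only at a size exponentially beyond the threshold.

The results also limit the search for better meshes. On independent paths of a product model, no non-negative weights chosen independently of the payoff can lower the exponent $I$. An algorithm that does so must use negative weights, use the payoff, change how the points are generated, or leave the mesh recursion. We have not determined the sharp dependence on $T$, or the exact exponent for a particular payoff with a regular exercise boundary.
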